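# Sharp Limits on Tracking Stochastically Evolving Networks by Local Probing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Jayaram's model of an evolving network. Each of $n$ binary vertex labels, initially known, flips with probability $1/(2n)$ per step. An algorithm may test $k$ edges per step for agreement, and each answer is wrong with probability $\alpha$, which we take to be bounded away from $1/2$. We prove three lower bounds that hold on every graph, and give algorithms that meet them.

The first concerns time. For $k\le n$, no algorithm is noticeably better than guessing after $(Ck)^{n/2}$ steps. If $k$ also exceeds a constant, every connected graph can be tracked with a small expected fraction of errors for $(ck)^{n/2}$ steps.

The other two concern the expected number of errors, averaged over a horizon between $n$ and $k^{(1/2-\eta)n}$ for fixed $\eta>0$, when $k\to\infty$ and $k\ln k=o(n)$. On connected graphs with a near-perfect matching, the optimum is asymptotic to $n/(8k(1-2\alpha)^2)$. Algorithms that fix their probes in advance, as both of Jayaram's do, cannot reach this value. On graphs with a Hamiltonian path their optimum is asymptotic to $n/(6k)$ without noise, and to $n\ln k/(8kD)$ for fixed $\alpha>0$, where $D=(1-2\alpha)\ln\frac{1-\alpha}{\alpha}$.

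## 1 Introduction

In many labeled networks, such as segmented images, comparing two neighbors is easier than reading either label. Globerson et al. [8] studied the recovery of a fixed labeling from noisy comparisons together with noisy vertex readings. Jayaram [10] moved the problem into the evolving data framework of [1] and removed the vertex readings. The labels now drift, and the algorithm must follow them with $k$ comparisons per step.

Jayaram gives a lower bound of about $n/(8k)$ expected errors, and two algorithms. The Trailing Walks algorithm handles noiseless probes on Hamiltonian graphs, with $O(n/k)$ errors for polynomially many steps. The Expander Walk algorithm tolerates noise $O(1/k)$ and has weaker bounds, which depend on the spectral gap. Experiments in [10] suggest that the logarithmic loss in the noisy analysis is not seen in practice.

These results raise three questions. Comparisons cannot distinguish a labeling from its negation, so how long can any algorithm remember which is which? What does noise cost? And since neither algorithm uses the answers to decide where to probe next, how far can algorithms of that kind be improved?

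Sorting is the best understood evolving data problem, with order-optimal algorithms in [4, 7]. The work closest to our error bounds, however, concerns one directly observed Markov chain. Khasminskii and Zeitouni [13] showed that filtering a slowly switching chain under steady observation costs a logarithm divided by a relative entropy. Assaf [2] solved the two-state problem with Gaussian noise and a controllable sampling rate, and showed that adaptive sampling can beat constant-rate sampling by an unbounded factor. See [3] for the related change detection problem. Our adaptive lower bound rests on a binary-noise counterpart of Assaf's problem, and our adaptive algorithm uses Shiryaev's idea of scanning channels with sequential tests [14].

Our model can also be viewed as a repetition code with noisy parity checks. We borrow space-time decoding and its path-counting analysis from Dennis et al. [5]; see also [6]. The timing of measurement rounds in quantum memories is optimized in [9] for a fitted error formula. Our limit on the time horizon applies to every probing strategy and every decoder.

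### 1.1 Results & Techniques

Let $\mathrm{err}_t$ be the expected number of wrong labels at time $t$, and let $\overline{\mathrm{err}}_T=\frac1T\sum_{t=1}^T\mathrm{err}_t$. For $0\le\alpha<1/2$ put
$$\theta=1-2\alpha,\qquad \Lambda=\frac{1-\alpha}{\alpha},\qquad D=\theta\ln\Lambda,\qquad J=\frac{\ln k}{D},$$
with $\Lambda=D=\infty$ and $J=0$ when $\alpha=0$.

We first determine the time horizon, up to a constant in the base of the exponential.

**Theorem (1).** *For every graph, every $k\geq 1$, every $\alpha$ and every algorithm, $\mathrm{err}_t\ge\frac n2(1-e^{-n})$ once $t\ge n^2(16k)^{\lceil n/2\rceil}$.*

**Theorem (4).** *For all $\varepsilon>0$ and $\alpha_0<1/2$ there are $c,k_0>0$ with the following property. If $G$ is connected, $\alpha\le\alpha_0$ and $k_0\le k\le n$, then some algorithm has $\mathrm{err}_t\le\varepsilon n$ for all $t\le(ck)^{n/2}$.*

The remaining results are asymptotic. Fix $\alpha_0<1/2$ and $\eta>0$. The *standard regime* is
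$$n\to\infty,\qquad k\to\infty,\qquad k\ln k=o(n),\qquad 0\le\alpha\le\alpha_0,\qquad n\le T\le k^{(1/2-\eta)n},$$
where $\alpha$ may vary with $n$. Let $\rho(G)$ be the least number of edges that cover all vertices.

**Theorem (7 and 10).** *In the standard regime, every algorithm on every graph has $\overline{\mathrm{err}}_T\ge(1-o(1))\frac{n}{8k\theta^2}$. On a connected graph $G$, the value $(1+o(1))\frac{\rho(G)}{4k\theta^2}$ is achievable.*

The two bounds agree when $G$ has a matching covering $n-o(n)$ vertices. On such graphs Jayaram's constant $1/8$ is exact, and noise multiplies it by $\theta^{-2}$. We also show that the star, with optimum $(1+o(1))n/(4k\theta^2)$, is asymptotically a worst connected graph. The lower bound uses a potential function of the posterior odds against the true label.

Call an algorithm *oblivious* if its probes do not depend on the answers. Its hypothesis may depend on them in any way. Both algorithms of [10] are oblivious.

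**Theorem (13 and 14).** *Fix $0<\varepsilon<1$. In the standard regime, every oblivious algorithm on every graph has*
$$\overline{\mathrm{err}}_T\ge(1-o(1))\,\frac{n}{8k}\max\Big\{\frac43,\ \lceil(1-\varepsilon)J\rceil\Big\}.$$
*On graphs with a Hamiltonian path, an oblivious algorithm achieves $(1+o(1))\frac n{8k}\max\{\frac43,\lceil(1+\varepsilon)J\rceil\}$.*

On these graphs, then, oblivious algorithms can reach $O(n/k)$ errors exactly when $\alpha\le k^{-\Omega(1)}$. At constant noise they lose a factor of order $\ln k$, however well the graph expands.

## 2 The Time Horizon

### 2.1 The model

Let $G$ be a simple graph on a set $V$ of $n\ge3$ vertices, and let $\beta=1/(2n)$.

- The labeling at time $t$ is $x_t\in\{\pm1\}^V$. The algorithm knows $x_0$.
- Step $t\ge1$ begins with each label flipping independently with probability $\beta$.
- The algorithm then probes up to $k$ distinct edges, one after another. A probe of $e=uv$ returns $\xi_{e,t}\,x_t(u)x_t(v)$. The noise variables $\xi_{e,t}\in\{\pm1\}$ equal $-1$ with probability $\alpha$, independently of each other and of the labels.
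- The step ends with the algorithm announcing a hypothesis $h_t\in\{\pm1\}^V$.

We call $x(u)x(v)$ the *parity* of $uv$ under $x$. Computation and memory are not charged. In lower bounds we condition on the algorithm's coins, so that it is deterministic.

**Theorem 1.** *For every graph, every $k\ge1$, every $\alpha$ and every algorithm,*
$$\mathrm{err}_t\ge\frac n2\Big(1-\exp\big(-\lfloor t/n\rfloor(16k)^{-\lceil n/2\rceil}\big)\Big).$$

*Proof.* An algorithm can simulate noise, so assume $\alpha=0$. Let $m=\lceil n/2\rceil$, and cut time into blocks of $w=\lceil n/(2k)\rceil\le m$ steps. Let $s_j$ be the label of one fixed vertex at time $jw$, and put $\tilde x_j=s_jx_{jw}$ and $\sigma_j=s_js_{j-1}$. Let $O_j$ consist of the answers in block $j$ together with $\tilde x_j$, and let $\mathcal G_j$ be generated by $O_1,\dots,O_j$.

Given $\mathcal G_{j-1}$, the pair $(O_j,\sigma_j)$ is a function of the flips in block $j$, and these are independent of $s_{j-1}$. Hence
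$$\mathbb E[s_j\mid\mathcal G_j]=\mathbb E[s_{j-1}\mid\mathcal G_{j-1}]\;\mathbb E[\sigma_j\mid\mathcal G_j].\tag{1}$$
Condition on $\mathcal G_{j-1}$, and write $P(o,\pm)=\Pr[O_j=o,\ \sigma_j=\pm1]$. Then
$$\mathbb E\,\big|\mathbb E[\sigma_j\mid\mathcal G_j]\big|=1-2\sum_o\min\{P(o,+),P(o,-)\}.\tag{2}$$

For $A\subseteq V$, imagine running block $j$ against the frozen labeling obtained by negating $\tilde x_{j-1}$ on $A$. Let $d_v\in\{1,\dots,w\}$ be the first step of this run in which a probe touches $v$, or $w$ if there is none. Let $F_A$ be the event that during the block each $v\in A$ flips exactly once, no later than step $d_v$, and nothing else flips. By induction on the probes, on $F_A$ the real run coincides with the imagined one.

The frozen labelings for $A$ and $V\setminus A$ are negations of each other. So $F_A$ and $F_{V\setminus A}$ produce the same $O_j$ and opposite values of $\sigma_j$.

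A step touches at most $2k$ vertices, so the $i$-th smallest $d_v$ is at least $i/(2k)$. Since $(1-\beta)^n\ge1/2$, for $|A|\le m$ we get
$$\Pr[F_A]\ge(1-\beta)^{nw}\prod_{v\in A}\beta d_v\ge2^{-m}\frac{|A|!}{(4kn)^{|A|}}\ge\frac{m!}{(8kn)^m}.$$
There are at least $\frac12\binom nm$ unordered partitions of $V$ into parts of sizes $m$ and $n-m$, and they give distinct values of $\tilde x_j$. As $\binom nm m!\ge(n/2)^m$, the right side of (2) is at most $1-(16k)^{-m}$. By (1),
$$\mathbb E\,\big|\mathbb E[s_j\mid\mathcal G_j]\big|\le\big(1-(16k)^{-m}\big)^j.$$

Take $j=\lfloor t/w\rfloor\ge\lfloor t/n\rfloor$. For each $v$, the product $h_t(v)x_t(v)$ equals $s_j$ times a sign determined by $\mathcal G_j$ and the flips after time $jw$. Those flips are independent of the past, so the last display also bounds $\mathbb E[h_t(v)x_t(v)]$. Summing over $v$ completes the proof. ■

### 2.2 Intuition

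The event used above has half of the labels flipping within $O(n/k)$ steps. By comparison, a thread of Trailing Walks loses its sign when half of a short trailing set flips. To approach Theorem 1, we look for the cheapest explanation, by flips and noise, of all the answers received so far. An explanation with the wrong global sign must disagree with the truth about every vertex, which makes it expensive.

### 2.3 The Anchor Algorithm

Let $G$ be connected. By Lemma 16 in the Appendix, we can order its vertices $v_1,\dots,v_n$ and join each $v_i$ to $v_{i+1}$ by a path $Q_i$ of at most three edges, with no edge in more than two paths. To *measure* $Q_i$ is to probe its edges in one step and multiply the answers. The result is $x_t(v_i)x_t(v_{i+1})$ times a noise sign of mean at least $\theta^3$.

The algorithm takes an integer budget $3\le b\le n$, an odd integer $m$ and a number $q$. Put $R=\lceil10mn/b\rceil$ and $p=\beta R\le6m/b$. We require
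$$p\le q\le1/1600\qquad\text{and}\qquad(1-\theta^6)^{m/2}\le q.\tag{3}$$
Each $Q_i$ shares edges with at most three other paths, so the paths split into four classes of edge-disjoint paths. Divide the classes into batches of at most $\lfloor b/3\rfloor$ paths. This needs at most $6n/b+4\le10n/b$ batches.

**Definition 1.** *The multigraph $\Gamma_N$ has nodes $(i,r)$, in columns $0\le i\le n$ and rows $1\le r\le N+1$. Its boundary consists of columns $0$ and $n$ and row $N+1$. The other nodes are interior. For each $1\le r\le N$ it has the following edges.*

- *For $1\le i\le n$, there are four flip edges of $v_i$ in round $r$. They join $(i-1,r+a)$ to $(i,r+a')$ for $a,a'\in\{0,1\}$, and each has weight $\ln(1/p)$.*
- *For $1\le i<n$, a noise edge of weight $\ln(1/q)$ joins $(i,r)$ to $(i,r+1)$.*

The maximum degree of $\Gamma_N$ is at most 10. We write $\omega(S)$ for the weight of an edge set $S$.

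**Algorithm 1** (Anchor)

1. Divide time into *rounds* of $R$ steps, and *epochs* of four rounds. Let $W=4R$ and $y^0=x_0$.
2. In round $r$, measure each batch for $m$ consecutive steps, one batch after another. Let $Y_{i,r}$ be the majority of the $m$ results for $Q_i$. Let $Y_{i,0}=x_0(v_i)x_0(v_{i+1})$.
3. At the end of epoch $j$, set $N=4j$. Call an edge set of $\Gamma_N$ *consistent* if its degree at each interior node $(i,r)$ is odd exactly when $Y_{i,r}\ne Y_{i,r-1}$. Find a consistent set $\hat F$ of least weight.
4. Let $C_i$ be the set of flip edges of $v_i$ in rounds $1,\dots,N-3$. Put $y^j(v_i)=(-1)^{|\hat F\cap C_i|}x_0(v_i)$.

For $t$ in epoch $j+1$, the *anchor* is $y_t=y^j$. The algorithm is oblivious and makes at most $b$ probes per step.

### 2.4 Analysis of Algorithm 1

**Lemma 2.** *There is a random consistent set $F$ such that $|F\cap C_i|$ is congruent modulo 2 to the number of flips of $v_i$ in rounds $1,\dots,N-3$, for every $i$, and $\Pr[S\subseteq F]\le e^{-\omega(S)}$ for every edge set $S$.*

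*Proof.* Call $(i,r)$ a *misread* if $Y_{i,r}\ne x_{rR}(v_i)x_{rR}(v_{i+1})$. For each flip of $v_i$ in round $r$, take a copy of the corresponding flip edge with $a=a'=0$. For each misread $(i,r)$, take the noise edge from $(i,r)$ to $(i,r+1)$. The degree at an interior node $(i,r)$ counts the flips of $v_i$ and $v_{i+1}$ in round $r$, together with the misreads at $(i,r)$ and $(i,r-1)$. So this multiset is consistent.

Now consider each misread $(i,r)$ for which $v_i$ or $v_{i+1}$ flips in round $r$. Delete its noise edge, and move the end of one such flip's edge from $(i,r)$ to $(i,r+1)$. This preserves all degrees modulo 2. Finally, cancel copies of the same edge in pairs, and call the result $F$. The claim about $C_i$ holds by construction.

If $F$ contains $d$ flip edges of $v_i$ in round $r$, then $v_i$ flips at least $d$ times in that round, which has probability at most $p^d$. If $F$ contains a noise edge, then most of the corresponding $m$ noise signs are negative, which has probability at most $q$ by (3) and Lemma 17(a). These events involve disjoint sets of independent variables, so the bounds multiply. ■

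**Definition 2.** *The anchor fails at $v$ in epoch $j$ if $v$ does not flip in that epoch and yet $y^j(v)\ne x_{jW}(v)$.*

**Lemma 3.** *The anchor fails at a given vertex in epoch $j\geq1$ with probability at most $Cq^{3/2}+10j(400p)^{n/2}$, where $C$ is an absolute constant.*

*Proof.* The set $F\triangle\hat F$ has even degree at every interior node. It therefore splits into edge-disjoint *pieces*, each a cycle or a simple path between boundary nodes. For each piece $P$ the set $\hat F\triangle P$ is consistent, so minimality gives $\omega(P\cap F)\ge\omega(P)/2$. By Lemma 2 and a union bound over subsets, a fixed $P$ with $\ell$ edges is a piece with probability at most $2^\ell e^{-\omega(P)/2}$.

Suppose the anchor fails at $v_i$. Then some piece $P$ meets $C_i$ in an odd number of edges.

*Case 1: $P$ is a path from column $0$ to column $n$.* It contains at least $n$ flip edges. The probability that such a piece exists is at most
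$$(N+1)\sum_{\ell\ge n}20^\ell p^{n/2}q^{(\ell-n)/2}\le10j(400p)^{n/2}.$$

*Case 2: $P$ is any other piece.* The flip edges of $v_i$ form the cut between columns $i-1$ and $i$. Either $P$ ends in row $N+1$, or it crosses this cut an even number of times. In the latter event it contains a flip edge of $v_i$ from a round after $N-3$. Either way, $P$ visits a row numbered at least $N-2$. Its edge in $C_i$ lies in rows at most $N-2$. So if $P$ has $\ell$ edges, it visits row $N-2$ within $\ell$ columns of column $i$. There are at most $(2\ell+1)(\ell+1)10^\ell$ such $P$.

If $\ell\le2$, then $P$ cannot reach row $N+1$. It must consist of two adjacent flip edges of $v_i$, from rounds $N-3$ and $N-2$. One of them lies in $F$, so $v_i$ flips in epoch $j$, contrary to Definition 2. Case 2 therefore has probability at most
$$\sum_{\ell\ge3}(2\ell+1)(\ell+1)(20\sqrt q)^\ell\le Cq^{3/2}.\qquad■$$

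**Theorem 4.** *For all $\varepsilon>0$ and $\alpha_0<1/2$ there are $c,k_0>0$ with the following property. If $G$ is connected, $\alpha\le\alpha_0$ and $k_0\le k\le n$, then an oblivious algorithm has $\mathrm{err}_t\le\varepsilon n$ for all $t\le(ck)^{n/2}$.*

*Proof.* Choose a constant $q\le1/1600$ with $Cq^{3/2}\le\varepsilon/3$. Then choose an odd constant $m$ that satisfies the second condition of (3) for all $\alpha\le\alpha_0$. Take $b=k$, with $k_0$ so large that $p\le\min\{q,\varepsilon/24\}$, and announce $h_t=y_t$.

An error at $v$ requires a failure of the latest anchor at $v$, or a flip of $v$ in the current or previous epoch. Hence
$$\mathrm{err}_t/n\le8p+Cq^{3/2}+10t(2400m/k)^{n/2}.$$
For $t\le(ck)^{n/2}$ the last term is at most $10(2400mc)^{n/2}$, which is below $\varepsilon/3$ for small $c$. ■

The later algorithms run a cheap anchor in the background. In the standard regime, implied constants may depend on $\alpha_0$, $\eta$ and $\varepsilon$, and $\tilde O$ hides powers of $\ln k$.

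**Definition 3.** *Fix a time $t$ in epoch $j+1$. The window $I$ consists of the steps up to $t$ in epochs $j-2,\dots,j+1$, ignoring epochs before the first. A vertex is spoiled if the anchor fails at it in epoch $j-2$, $j-1$ or $j$. A set of three vertices is calm if none of them is spoiled and together they flip at most once in $I$.*

**Corollary 5.** *Let $G$ be connected. In the standard regime, Algorithm 1 can be run with $b=o(k)$ and $W=\Theta(n\ln^2k/k)$ so that the following hold for every $t\le T$.*

*(a) A given vertex flips in $I$ with probability $\tilde O(1/k)$ and is spoiled with probability $O(k^{-4/3})$. A given triple is calm with probability $1-O(k^{-4/3})$.*

*(b) Let $v$ be unspoiled, and let $s$ be a step with $t-2W<s\le t$. If $v$ does not flip in $I$ before step $s$, then $y_s(v)=x_{s-1}(v)$. If $v$ flips exactly once in $I$ and $y_t(v)\ne x_t(v)$, then $y_s(v)\ne x_t(v)$.*

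*Proof.* Take $b=\lceil k/\ln k\rceil$, $q=k^{-0.9}$, and a sufficiently large odd $m=\Theta(\ln k)$. Then $p=\Theta(\ln^2k/k)$ and (3) holds for large $k$. Also $T(400p)^{n/2}\le(400pk^{1-2\eta})^{n/2}\le k^{-2}$ eventually. Part (a) follows from Lemma 3, since two flips in a triple have probability $\tilde O(k^{-2})$.

For (b), note that $y_s$ is one of $y^{j-2},y^{j-1},y^j$. Since $v$ is unspoiled, each of these that comes from an epoch before the first flip of $v$ in $I$ gives its old label. If there is only one flip, each that comes from an epoch after the flip gives its new label. Both claims follow. ■

## 3 Adaptive Probes

### 3.1 The cost of noise

We give each vertex a potential. Nature raises it whenever the vertex's error probability is well below a target $g$, and a probe can lower it only slightly in expectation.

**Lemma 6.** *Let $0<\alpha<1/2$ and $0<g\le1/2$. There is an increasing function $f:[0,\infty)\to[0,\infty)$ such that, with*
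$$\phi(\pi)=(1-\pi)f\Big(\frac{\pi}{1-\pi}\Big)+\pi f\Big(\frac{1-\pi}{\pi}\Big),\qquad\phi(0)=0,$$
*the following hold for all $z>0$ and $0\le\pi\le1/2$:*

*(a) $(1-\alpha)f(z/\Lambda)+\alpha f(\Lambda z)\ge f(z)-\theta^2g^2/2$;*

*(b) $\phi(\pi)\le g^2(2+\ln(1/g))$;*

*(c) $\phi(\pi+\beta(1-2\pi))\ge\phi(\pi)+\beta(g-2g^2-\beta-\pi)$.*

*Proof.* Define $\psi(z)=z(g-z)$ for $z\le(1-\alpha)g$, and recursively $\psi(z)=\psi(z/\Lambda)$ for larger $z$. This is continuous, because $(1-\alpha)g/\Lambda=\alpha g$ and $\psi(\alpha g)=\psi((1-\alpha)g)$. For $z\ge\alpha g$ we have $\alpha(1-\alpha)g^2\le\psi(z)\le g^2/4$. Let $f(0)=0$ and $f'(z)=\psi(z)/z$. Then
$$(g-z)_+\le f'(z)\le\min\{g,\ g^2/(4z)\}.\tag{4}$$

(a) Let $\Delta(z)=f(z)-f(z/\Lambda)$. For $z\le(1-\alpha)g$,
$$z\Delta'(z)=\psi(z)-\psi(z/\Lambda)=\Big(z-\frac z\Lambda\Big)\Big(g-\frac{z}{1-\alpha}\Big)\ge0,$$
and $\Delta'(z)=0$ for larger $z$. So $\Delta$ is nondecreasing, with maximum $\int_{\alpha g}^{(1-\alpha)g}(g-z)\,dz=\theta g^2/2$. The left side of (a) minus $f(z)$ equals
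$$\alpha\Delta(\Lambda z)-(1-\alpha)\Delta(z)\ge-\theta\Delta(z)\ge-\theta^2g^2/2.$$

(b) By (4), $f(z)\le g^2+\frac{g^2}4(\ln(z/g))_+$. Together with $\pi\ln(1/\pi)\le1$, this gives (b). It also shows that $\phi$ is continuous at $0$.

(c) For $\pi>0$ put $z=\pi/(1-\pi)\le1$. By (4),
$$\phi'(\pi)=f(1/z)-f(z)+\frac{f'(z)}{1-\pi}-\frac{f'(1/z)}{\pi}\ge(g-z)_+-\frac{g^2}2.$$
If $\pi\le g-g^2$, then $z\le g$ and $z=\pi+z\pi\le\pi+g^2$. So in all cases $\phi'(\pi)\ge(g-g^2-\pi)_+-g^2/2$.

Put $a=(g-g^2-\beta-\pi)_+$. Integrating, the increment in (c) is at least $\beta(1-2\pi)(a-g^2/2)$. Since $2\pi a\le2\pi(g-\pi)_+\le g^2/2$, this is at least $\beta(a-g^2)$. ■

**Theorem 7.** *Let $\kappa=k\theta^2>1$ and $T\ge n$. Every algorithm on every graph has*
$$\overline{\mathrm{err}}_T\ge\Big(1-\frac{3+\ln(4\kappa)}{\kappa}\Big)\frac{n}{8\kappa}-\frac12.$$
*On the star, every algorithm has $\overline{\mathrm{err}}_T\ge\big(1-\frac{6+2\ln(2\kappa)}{\kappa}\big)\frac n{4\kappa}-1$.*

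*Proof.* For a fixed algorithm, $\overline{\mathrm{err}}_T$ is continuous in $\alpha$, so assume $\alpha>0$. Fix a vertex $v$. At any moment, let $\mathcal F$ consist of the answers so far and the complete trajectories of all other labels. Let $\pi\le1/2$ be the probability, given $\mathcal F$, of the less likely current label of $v$. Let $\pi_t$ be its value at the end of step $t$. Then $\pi_0=0$ and $\Pr[h_t(v)\ne x_t(v)]\ge\mathbb E\pi_t$.

Let $Z$ be the posterior probability of the false label of $v$ divided by that of its true label. Given $\mathcal F$, it equals $\pi/(1-\pi)$ with probability $1-\pi$, and the reciprocal otherwise. So $\mathbb Ef(Z)=\mathbb E\phi(\pi)$. We follow this quantity through a step.

- Nature's move replaces $\pi$ by $\pi+\beta(1-2\pi)$, and Lemma 6(c) applies.
- A probe that does not touch $v$ changes neither $\pi$ nor $Z$.
- By Bayes' rule, a probe touching $v$ divides $Z$ by $\Lambda$ if its noise is $+1$, and multiplies $Z$ by $\Lambda$ otherwise. That noise is independent of $(\mathcal F,Z)$, so Lemma 6(a) applies.

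Let $N_v$ be the expected number of probes touching $v$ up to time $T$. Then
$$\mathbb E\phi(\pi_T)\ge\beta\sum_{t=0}^{T-1}\big(g-2g^2-\beta-\mathbb E\pi_t\big)-\frac{\theta^2g^2}{2}N_v.$$
Apply Lemma 6(b) and divide by $\beta T\ge1/2$ to obtain
$$\frac1T\sum_{t=1}^T\Pr[h_t(v)\ne x_t(v)]\ge g-\theta^2g^2\,\frac{nN_v}{T}-\beta-g^2\big(6+2\ln(1/g)\big).$$
For the first claim, sum over all vertices, use $\sum_vN_v\le2kT$, and take $g=1/(4\kappa)$. For the star, sum over the leaves, for which $\sum_vN_v\le kT$, and take $g=1/(2\kappa)$. ■

### 3.2 The Edge Cover Algorithm

Flips are rare, so an edge whose parity has not changed vouches for both of its endpoints. We therefore screen the edges of an edge cover, and spend extra probes only on those that look wrong. The proof of Lemma 6 suggests how long to screen. Its estimates are nearly tight when the odds drift up to $(1-\alpha)g$ and are then pushed down to $\alpha g$. This is a drop by a factor of $\Lambda$, which takes one net agreeing answer.

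Let $G$ be connected, work in the standard regime, and fix $\varepsilon>0$. Let $M$ be an edge cover of size $\rho=\rho(G)$, so that $n/2\le\rho<n$. Assign each vertex $v$ to an edge $e(v)\in M$ containing it. List $M$ as $e_1,\dots,e_\rho$, sorted by the number of assigned vertices. For each $e\in M$, choose an edge $e'$ of $G$ that shares one endpoint with $e$, and let $U_e$ be their three vertices.

Let
$$\tau=\Big\lceil\frac{(1+2\varepsilon)\rho}{k\theta}\Big\rceil,$$
and choose an odd $B=\Theta(\ln k)$ with $(1-\theta^2)^{B/2}\le k^{-3}$. Then $B=o(\tau)$ and $W/\tau=\Theta(\ln^2k)$.

**Algorithm 2** (Edge Cover)

1. Run the anchor of Corollary 5, using $b$ probes per step.
2. At each step $s\equiv i\pmod\tau$, start a *test* of $e=e_i$ with reference labeling $y_s$.
   - *Screening.* Probe $e$ once per step, for at most $B$ steps. End the test as soon as more answers agree with the reference parity than disagree with it.
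   - *Diagnosis.* If the test has not ended, probe $e$ and $e'$ for $B$ further steps and take the majority on each. Two labelings of $U_e$ have these parities. *Report* the one closer to the reference.
3. If the running tests request more than $k-b$ probes in some step, abandon all of them.
4. At time $t$, call a test *recent* if it started in $(t-W,t]$. Take $h_t(v)$ from the latest report by a recent test of $e(v)$. If there is none, set $h_t(v)=y_t(v)$.

**Remark 1.** *Routines that request the same edge in the same step share the answer. The analysis does not assume that anchor failures are independent of the tests.*

### 3.3 Main Analysis

Fix $t\le T$. Call $e\in M$ *good* if $U_e$ is calm and, for each recent test of $e$, all three blocks of $B$ noise variables that the test could consult have positive sums. By Corollary 5 and Lemma 17(a), $e$ is good with probability $1-O(k^{-4/3})$.

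Call the test of $e$ starting at $s$ *fooled* if $\xi_{e,s}+\dots+\xi_{e,s'}=-1$ for some $s'$ with $s\le s'<s+B$. By Lemma 17(b), this has probability at most $1/\Lambda$. These events are independent of each other and of the flips.

**Lemma 8.** *Suppose $e=e(v)$ is good and $h_t(v)\ne x_t(v)$. Then $v$ flips at some step $s_0\in I$, and every recent test of $e$ starting in $[s_0,t-2B]$ is abandoned or fooled.*

*Proof.* Consider a recent test of $e$ that reports by time $t$. Some vertex of $U_e$ must have flipped in $I$ by the end of its screening. Otherwise the reference parity would be right throughout the screening, by Corollary 5(b), and the positive noise sum would have ended the test. Since $U_e$ is calm, its labels equal $x_t$ throughout the diagnosis, so both majorities are right. The reference is right on the two vertices that did not flip. Hence the report agrees with $x_t$.

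An error at $v$ therefore means that no recent test has reported and that $y_t(v)\ne x_t(v)$. By Corollary 5(b), $v$ flips at some $s_0\in I$. This is the only flip in $U_e$ during $I$, and the reference of every recent test gives $v$ its old label. A recent test starting in $[s_0,t-2B]$ thus has the wrong reference parity. It ends during screening only if it is fooled. Otherwise it is abandoned or reports by time $t$. ■

**Lemma 9.** *Suppose $v$ lies in at most $k^{3/4}$ edges of $M$. The probability that $v$ flips in $I$ and a recent test of $e(v)$ is abandoned by time $t$ is $o(1/k)$.*

*Proof.* There are $\tilde O(1)$ steps $s\le t$ at which a recent test of $e(v)$ could be running. Fix one. The tests that started in $(s-2B,s]$ form a deterministic set $\mathcal A$ of $O(k\ln k)$ tests, on distinct edges.

For a test in $\mathcal A$ on the edge $e$, let $X_e\in\{0,1,2\}$ be its request at step $s$, supposing that its reference parity is right throughout and that it is never abandoned. This depends only on the noise on $e$, so the $X_e$ are independent. By Lemma 17, such a test makes at most $1/\theta+2Bk^{-3}$ requests in expectation over its whole life. At most $\lceil\rho/\tau\rceil$ tests start in each step, so
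$$\mathbb E\sum_eX_e\le\lceil\rho/\tau\rceil\big(1/\theta+2Bk^{-3}\big)\le\frac{k}{1+2\varepsilon}+O(1).$$

Every test requests at most two probes per step. By Corollary 5(b), it requests at most $X_e$ unless an endpoint of $e$ is spoiled or flips in $I$. For large $k$ we have $k-b\ge k/(1+\varepsilon)+6k^{3/4}$. So an overload at step $s$ requires one of three events.

1. $\sum_eX_e>k/(1+\varepsilon)$. By Chebyshev's inequality this has probability $O(1/k)$.
2. More than $k^{3/4}$ tests in $\mathcal A$ have an endpoint other than $v$ that flips in $I$. By Markov's inequality this has probability $\tilde O(k^{-3/4})$.
3. More than $k^{3/4}$ tests in $\mathcal A$ have a spoiled endpoint. By Markov's inequality this has probability $\tilde O(k^{1-4/3-3/4})=\tilde O(k^{-13/12})$.

The first two events are independent of the event that $v$ flips in $I$, which has probability $\tilde O(1/k)$. Summing over $s$ gives $\tilde O(k^{-13/12})$. ■

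**Theorem 10.** *Let $G$ be connected and fix $\varepsilon>0$. In the standard regime, Algorithm 2 satisfies, uniformly in $t\le T$,*
$$\mathrm{err}_t\le(1+2\varepsilon+o(1))\,\frac{\rho(G)}{4k\theta^2}.$$

*Proof.* At most $2n/k^{3/4}$ vertices lie in more than $k^{3/4}$ edges of $M$. By Lemma 8 each of them is wrong with probability $\tilde O(1/k)$, so together they contribute $o(n/k)$. For any other $v$, Lemmas 8 and 9 give
$$\Pr[h_t(v)\ne x_t(v)]\le o(1/k)+\beta\sum_{s_0\in I}\Lambda^{-K(s_0)}.$$
Here $K(s_0)$ counts the recent tests of $e(v)$ that start in $[s_0,t-2B]$, and $\Lambda^0=1$ even if $\alpha=0$.

Let $e(v)=e_i$ and $a_v=(t-2B-i)\bmod\tau$. Among the steps $s_0>t-W$, at most $2B+a_v$ have $K=0$, and each positive value of $K$ occurs at most $\tau$ times. The remaining steps number at most $4W$ and have $K\ge\lfloor(W-2B)/\tau\rfloor$. They contribute $o(\tau)$ to the sum, since $W/\tau\to\infty$ and $\Lambda$ is bounded away from 1. As $\sum_{K\ge1}\Lambda^{-K}=\alpha/\theta$, the sum is at most $a_v+\tau\alpha/\theta+o(\tau)$.

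Edges with the same number of assigned vertices have consecutive indices, so their values of $a_v$ cycle through the residues modulo $\tau$. Hence $\sum_va_v\le n\tau/2+3\tau^2=(1+o(1))n\tau/2$. Altogether,
$$\mathrm{err}_t\le\beta n\tau\Big(\frac12+\frac\alpha\theta+o(1)\Big)=(1+o(1))\frac{\tau}{4\theta}.\qquad■$$

## 4 Oblivious Probes

Throughout this section we work in the standard regime and fix $0<\varepsilon<1$.

### 4.1 Two obstacles for a fixed schedule

When an edge changes parity, Algorithm 2 follows up to learn which endpoint flipped. An oblivious algorithm cannot do this, and it pays for that even without noise. The count of two probes per three vertices in the next proof is familiar from separating systems [12].

**Lemma 11.** *Every oblivious algorithm on every graph has $\mathrm{err}_t\ge(1-o(1))\,n/(6k)$, uniformly in $t\ge n/k$.*

*Proof.* Let $w=\lfloor2n/(3k)\rfloor$. For $0\le a\le w$, let $H_a$ be the graph on $V$ formed by the edges probed in $(t-a,t]$. Let $a(v)$ be the largest $a$ for which the component of $v$ in $H_a$ has at most two vertices, and let $K(v)$ be that component. If $K(v)=\{u,v\}$, then $a(u)=a(v)$ and $K(u)=K(v)$. So these sets partition $V$.

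Fix a part $K$, with common value $a$. Reveal all noise, all labels up to time $t-a$, and all labels outside $K$. If $K$ is a pair, also reveal its parity at every step. This information determines $h_t$.

If $K$ is a single vertex, it is wrong with probability at least $\frac12(1-(1-2\beta)^a)$. If $K$ is a pair, its parity changes at some step of $(t-a,t]$ with probability $1-(1-2\beta(1-\beta))^a$. Exchanging which endpoint flipped at the first such step preserves probabilities and all revealed information, and it negates both final labels. So on that event the pair contributes one error in expectation.

Since $\beta a=O(1/k)$, in both cases $K$ contributes at least $(1-o(1))|K|\beta a$ errors.

A component with $d\ge3$ vertices has at least $2d/3$ edges, so at most $3ka/2$ vertices of $H_a$ lie in such components. Therefore
$$\sum_va(v)\ge\sum_{a=1}^w\Big(n-\frac{3ka}2\Big)=(1-o(1))\frac{n^2}{3k}.$$
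Multiplying by $\beta$ proves the lemma. ■

The second obstacle is that a recent flip has prior probability roughly $1/k$, and it takes about $J$ answers to overcome those odds. A fixed schedule must supply that many answers to every vertex, whether or not it has flipped.

**Lemma 12.** *Let $\alpha>0$ and $L=\lceil(1-\varepsilon)J\rceil$. Every oblivious algorithm on every graph has $\overline{\mathrm{err}}_T\ge(1-o(1))\,nL/(8k)$.*

*Proof.* Let $w=\lfloor nL/(2k)\rfloor$. Since $1\le L=O(\ln k)$, we have $w\to\infty$, $w=o(T)$ and $\beta w=\tilde O(1/k)$. For $t>w$, let $a=a_t(v)$ be the largest integer in $[0,w]$ such that fewer than $L$ probes touch $v$ in $(t-a,t]$. We claim that
$$\Pr[h_t(v)\ne x_t(v)]\ge(1-o(1))\,\beta a_t(v).\tag{5}$$

Condition on everything except the flips of $v$ in $(t-a,t]$ and the noise on those probes. Then $h_t(v)$ is a function of at most $(1-\varepsilon)J$ answers. Let $A$ be the set of answer vectors for which $h_t(v)\ne x_{t-a}(v)$. Let $P_0$ be the law of the answers when $v$ does not flip in the interval, and $P_s$ their law when it flips only at step $s$.

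Under $P_s$, the variable $\ln(P_s/P_0)$ is a sum of at most $(1-\varepsilon)J$ independent terms. Each has mean $D$ and variance $(1-\theta^2)\ln^2\Lambda\le2D$, where we used $\ln\Lambda\le2\theta/(1-\theta^2)$. So the sum has mean at most $(1-\varepsilon)\ln k$ and variance at most $2\ln k$. By Chebyshev's inequality it exceeds $(1-\varepsilon/2)\ln k$ with probability at most $\delta=8/(\varepsilon^2\ln k)$. Thus $P_s(A)\le\delta+k^{1-\varepsilon/2}P_0(A)$.

The error probability is therefore at least
$$(1-\beta)^a\Big(P_0(A)+\beta a\big(1-\delta-k^{1-\varepsilon/2}P_0(A)\big)\Big).$$
For large $k$ we have $\beta ak^{1-\varepsilon/2}\le1$, so the coefficient of $P_0(A)$ is nonnegative. This proves (5).

Each probe touches two vertices and lies in at most $a$ intervals of length $a$. So for each $1\le a\le w$, at most $2kTa/L$ pairs $(v,t)$ with $w<t\le T$ have $a_t(v)<a$. Hence
$$\sum_{v}\sum_{t=w+1}^Ta_t(v)\ge\sum_{a=1}^w\Big(n(T-w)-\frac{2kTa}{L}\Big)=(1-o(1))\frac{Tn^2L}{4k}.$$
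Combining this with (5) proves the lemma. ■

**Theorem 13.** *In the standard regime, every oblivious algorithm on every graph has*
$$\overline{\mathrm{err}}_T\ge(1-o(1))\frac n{8k}\max\Big\{\frac43,\ \lceil(1-\varepsilon)J\rceil\Big\}.$$

*Proof.* Combine Lemmas 11 and 12. The steps $t<n/k$ form a vanishing fraction of the horizon. ■

### 4.2 The Burst Algorithm

Let $v_1,\dots,v_n$ be a Hamiltonian path of $G$, and now put $L=\lceil(1+\varepsilon)J\rceil$. The algorithm runs the anchor of Corollary 5 and spends the other $k-b$ probes on periodic *inspections*. A vertex with no completed inspection takes its anchor label.

**Algorithm 3** (Burst)

*If $L\le1$:*

1. Cut the path into consecutive triples, leaving at most two vertices over. Put $\tau=\lceil n/(3\lfloor(k-b)/2\rfloor)\rceil$.
2. At each step congruent to $i$ modulo $\tau$, inspect triple $i$ by probing its two path edges.
3. On each triple, announce the labeling that matches the latest inspection and is closer to $y_t$.

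*If $L\ge2$:*

1. Put $d=2\lfloor(k-b)/L\rfloor$ and $\tau=\lceil n/d\rceil$. Let $m_i=\lfloor L/2\rfloor$ for even $i$, and $m_i=\lceil L/2\rceil$ for odd $i$.
2. At each step congruent to $\lfloor i/d\rfloor$ modulo $\tau$, begin a *burst* that probes $v_iv_{i+1}$ for $m_i$ consecutive steps. For $1<i<n$, the bursts on the two path edges at $v_i$ begin at most one step apart. Each such pair is an inspection of $v_i$.
3. At time $t$, the *score* of a burst is the sum of its answers times the parity of its edge under $y_t$. A burst of length $m$ *objects* if its score is at most $-(1-\varepsilon/4)\theta m$.
4. Set $h_t(v_i)=-y_t(v_i)$ if both bursts of its latest completed inspection object. Otherwise set $h_t(v_i)=y_t(v_i)$.

In the first case, at most $\lfloor(k-b)/2\rfloor$ triples are inspected per step. In the second, each step begins at most $d/2$ bursts with even $i$ and $d/2$ with odd $i$, so the load is at most $dL/2$. Both schedules are oblivious and use at most $k-b$ probes per step.

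### 4.3 Analysis of Algorithm 3

**Theorem 14.** *Let $G$ have a Hamiltonian path. In the standard regime, Algorithm 3 satisfies, uniformly in $t\le T$,*
$$\mathrm{err}_t\le(1+o(1))\frac n{8k}\max\Big\{\frac43,\ \lceil(1+\varepsilon)J\rceil\Big\}.$$

*Proof.* In both cases $\tau=(1+o(1))\frac n{2k}\max\{\frac43,L\}=o(W)$, and an inspection lasts $o(\tau)$ steps. We ignore the at most two vertices that are never inspected, since $n/k\to\infty$.

Let $a_v$ be the time since the start of the latest completed inspection of $v$, or $t$ if there is none. The starts are spread evenly over the residues modulo $\tau$, with at most $(1+o(1))n/\tau$ vertices per residue. So $\sum_va_v\le(1+o(1))n\tau/2$. It suffices to show
$$\Pr[h_t(v)\ne x_t(v)]\le\beta a_v+o(1/k),\tag{6}$$
since summing then gives $(1+o(1))\tau/4$. If $v$ has no completed inspection, then $t<W$ and $h_t(v)=x_0(v)$, so (6) is immediate.

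*Case $L\le1$.* Here $\alpha\le e^{-D}\le k^{-1-\varepsilon}$. With probability $1-o(1/k)$, the triple of $v$ is calm and its latest inspection is free of noise. By Corollary 5(b), $y_t$ then agrees with the labels at inspection time on at least two of the three vertices. So the algorithm announces those labels, and $v$ is wrong only if it has flipped since. This gives (6).

*Case $L\ge2$.* Each burst has length $m\ge L/3$, and $LD\ge(1+\varepsilon)\ln k$. Call a burst *low* if its noise sum is at most $-(1-\varepsilon/4)\theta m$, and *weak* if its noise sum is less than $(1-\varepsilon/4)\theta m$. These events are independent of the flips.

If the parity under $y_t$ is right throughout a burst, the burst objects exactly when it is low. If that parity is wrong throughout, the burst fails to object exactly when it is weak. By Lemma 17(b), both bursts of an inspection are low with probability at most
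$$e^{-(1-\varepsilon/4)DL}\le k^{-1-\varepsilon/2}.$$
By Lemma 17(d), a burst is weak with probability at most $k^{-c}$ for a constant $c>0$. Every low burst is weak.

We may assume that $v$ and its two path neighbors form a calm triple. An error at $v$ then falls under one of four cases.

1. No vertex of the triple flips in $I$. Then $y_t$ is right on the triple, so both bursts are low.
2. A neighbor flips in $I$. Then $y_t$ is right at $v$ and at the other neighbor, so the burst between those two is low.
3. The vertex $v$ flips in $I$, no later than the start of the inspection. If $y_t(v)$ is right, both bursts are low. If it is wrong, one of them is weak.
4. The vertex $v$ flips after the start of the inspection.

The first case has probability at most $k^{-1-\varepsilon/2}$. The second and third require both a flip and a weak burst, so they have probability $\tilde O(k^{-1-c})$. The fourth has probability at most $\beta a_v$. This proves (6). ■

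**Corollary 15.** *In the standard regime, on graphs with a Hamiltonian path, the least possible value of $\overline{\mathrm{err}}_T$ is $(1+o(1))\frac{n}{8k}$ times the following factor.*

| Noise | All algorithms | Oblivious algorithms |
|---|---|---|
| $\alpha=0$ | $1$ | $4/3$ |
| $\alpha=k^{-\gamma}$, with $\gamma>0$ fixed and $1/\gamma$ not an integer | $1$ | $\max\{4/3,\lceil1/\gamma\rceil\}$ |
| fixed $0<\alpha<1/2$ | $(1-2\alpha)^{-2}$ | $(\ln k)/D$ |

*Proof.* Here $\rho(G)=\lceil n/2\rceil$. In the second row $J\to1/\gamma$, and in the third $J\to\infty$. Apply Theorems 7, 10, 13 and 14, and let $\varepsilon\to0$. ■

### 4.4 Discussion

Corollary 15 shows that the noise scale $1/k$ in the hypotheses of [10] is a real boundary for oblivious algorithms on graphs with a Hamiltonian path. Noise $k^{-\gamma}$ with $\gamma>1$ costs nothing to leading order, which is consistent with the low-noise experiments reported there. Any $\gamma<1$ costs a factor of at least $3/2$, and constant noise costs a factor of order $\ln k$. Removing that logarithm requires choosing probes in response to the answers.

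Our upper bounds control the expected error at each time. The main upper bounds of [10] control, with high probability, the largest error over a shorter horizon, and we make no such claim for our horizons. We also leave open the constant in the base of the horizon, the oblivious constant when $1/\gamma$ is an integer, and the exact constants for general connected graphs.

## References

[1] A. Anagnostopoulos, R. Kumar, M. Mahdian, and E. Upfal. Sorting and selection on dynamic data. *Theoretical Computer Science*, 412(24):2564–2576, 2011.

[2] D. Assaf. Estimating the state of a noisy continuous time Markov chain when dynamic sampling is feasible. *Annals of Applied Probability*, 7(3):822–836, 1997.

[3] T. Banerjee and V. V. Veeravalli. Data-efficient quickest change detection with on-off observation control. arXiv:1105.1361, 2011.

[4] J. J. Besa, W. E. Devanny, D. Eppstein, M. T. Goodrich, and T. Johnson. Optimally sorting evolving data. arXiv:1805.03350, 2018.

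[5] E. Dennis, A. Kitaev, A. Landahl, and J. Preskill. Topological quantum memory. *Journal of Mathematical Physics*, 43:4452–4505, 2002.

[6] A. G. Fowler. Proof of finite surface code threshold for matching. *Physical Review Letters*, 109:180502, 2012.

[7] G. Giakkoupis, M. Kiwi, and D. Los. Naively sorting evolving data is optimal and robust. arXiv:2404.08162, 2024.

[8] A. Globerson, T. Roughgarden, D. Sontag, and C. Yildirim. How hard is inference for structured prediction? In *ICML*, pages 2181–2190, 2015.

[9] T. Haug, K. Bharti, and L. Aolita. Exponential logical-error reduction in quantum memories via optimal syndrome-measurement timing. arXiv:2608.06242, 2026.

[10] R. Jayaram. *Learning Stochastically Evolving Networks via Local Probing*. Manuscript, advised by E. Upfal, April 2017.

[11] J. J. Karaganis. On the cube of a graph. *Canadian Mathematical Bulletin*, 11:295–296, 1968.

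[12] G. Katona. On separating systems of a finite set. *Journal of Combinatorial Theory*, 1:174–194, 1966.

[13] R. Khasminskii and O. Zeitouni. Asymptotic filtering for finite state Markov chains. *Stochastic Processes and their Applications*, 63:1–10, 1996.

[14] A. N. Shiryaev. On discovering disorder in a manufacturing process. I. *Theory of Probability and its Applications*, 8(3):247–265, 1963.

## 5 Appendix

The first lemma is a form of the classical fact that the cube of a connected graph is Hamiltonian [11].

**Lemma 16.** *The vertices of a connected graph can be ordered $v_1,\dots,v_n$, and consecutive vertices joined by paths of at most three edges, so that no edge lies in more than two of the paths.*

*Proof.* Let $u_0,\dots,u_{2n-2}$ be the depth-first tour of a rooted spanning tree, and put $v_1=u_0$. For $1\le i<n$, the move from $u_{2i-1}$ to $u_{2i}$ goes from odd depth to even depth. Let $v_{i+1}$ be the deeper of these two vertices. Each tree edge is crossed exactly once in that direction, so each non-root vertex is listed exactly once.

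Consecutive vertices are listed at tour positions at most three apart. The tree path between them uses only edges from that segment of the tour, and the tour crosses each edge twice. ■

**Lemma 17** (Biased random walk)**.** *Let $S_m$ be the sum of the first $m$ terms of a sequence of independent signs, each equal to $-1$ with probability $\alpha<1/2$.*

*(a) $\Pr[S_m\le0]\le(1-\theta^2)^{m/2}$ for $m\geq1$.*

*(b) For $a>0$, the probability that $S_m\le-a$ for some $m$ is at most $\Lambda^{-a}$.*

*(c) The expected time until $S_m=1$ is $1/\theta$.*

*(d) For $0<\delta<1$ and $\alpha_0<1/2$ there is $c>0$ such that $\Pr[S_m<(1-\delta)\theta m]\le e^{-cDm}$ whenever $0<\alpha\le\alpha_0$.*

*Proof.* Parts (a)–(c) are trivial for $\alpha=0$. Otherwise, (a) is Markov's inequality for $\Lambda^{-S_m/2}$, (b) is the maximal inequality for the martingale $\Lambda^{-S_m}$, and (c) is Wald's identity.

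For (d), the Chernoff bound gives $\exp(-m\,\mathrm{kl}(\alpha+\delta\theta/2,\alpha))$, where $\mathrm{kl}$ is binary relative entropy. The ratio $\mathrm{kl}(\alpha+\delta\theta/2,\alpha)/D$ is positive and continuous on $(0,\alpha_0]$, and it tends to $\delta/2$ as $\alpha\to0$. It is therefore bounded below by a positive constant. ■
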